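# Nearly Minimax Longitudinal Causal Inference for Binary Contagion in a Single Network of Growing Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the mean outcome under a multiple time-point stochastic intervention from one realization of a network of $N$ causally connected units, in the model of van der Laan (2014). We condition on baseline covariates and take the time-varying states to be binary. Their transition probabilities are common to all units, bounded away from 0 and 1, and lie in a Sobolev ball of smoothness $s$ as functions of a known $d$-dimensional summary measure. The observed summary measures satisfy a positivity condition. Suppose that under the intervention each unit receives input from at most $K$ units in each of $\tau$ rounds of transmission, and let $D=K^\tau\le N/3$.

For $s\ge d$ and fixed $\tau$, we prove that the minimax error on the least favorable network is, up to logarithmic factors,
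$$\min\left\{1,\ \sqrt{D/N}+D^{1+d/(2s)}/N\right\}.$$
For all $s>d/2$ and $K\to\infty$, uniformly consistent estimation has its threshold at $D=N^{2s/(2s+d)+o(1)}$. The lower bounds hold in a completely randomized trial with known density ratio. The upper bounds are attained by a jackknifed G-computation estimator that does not use the treatment mechanism. Under further stability, approximation and rate conditions, this estimator is asymptotically linear with the efficient influence curve and yields confidence intervals.

**Keywords:** networks; contagion; stochastic intervention; minimax rate; jackknife; efficient influence curve

## 1 Introduction and motivation

Many studies follow a single community over time and ask what would have happened to it under another policy. Van der Laan [1] proposed a model in which this question can be answered without independent replicates. Given the past of the whole population, units move independently, each according to a common transition law evaluated at a summary measure of that past. He derived the efficient influence curve of the intervention-specific mean. For a single time-point intervention and bounded degree, he proved that a targeted minimum loss-based estimator (TMLE) is doubly robust and asymptotically normal. He left growing degree open, and observed that double robustness appears to be lost when there are several time points.

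Several time points are what allow contagion, and they change the problem. With one time point the target is linear in the unknown regression. After $\tau$ rounds of transmission on a network of degree $K$, one outcome can depend on the first-period states of $D=K^\tau$ units, so the target is a polynomial of degree $D$ in the first transition probability. The positivity condition of [1] concerns one unit at a time. It does not ensure that the joint exposure of $D$ units under the intervention ever occurs in the data.

We determine how much can nevertheless be learned. We assume binary states, smooth transition probabilities bounded away from 0 and 1, and positivity in the sample. Smoothness is measured by an index $\beta>1/2$, equal to $s/d$ for a Sobolev space. For $\beta\ge1$, $K\to\infty$ and $D=N^\gamma$, the minimax error on the least favorable network is as follows, up to factors $N^{o(1)}$.

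| Range of $\gamma$ | Minimax error |
|---|---|
| $\gamma\le\beta/(\beta+1)$ | $\sqrt{D/N}$ |
| $\beta/(\beta+1)<\gamma<2\beta/(2\beta+1)$ | $D^{1+1/(2\beta)}/N$ |
| $2\beta/(2\beta+1)<\gamma<1$ | bounded away from zero |

In the first range, one network is worth $N/D$ independent communities run under the intervention. In the second, the efficient influence curve understates the difficulty of the problem. In the third, its variance still tends to zero, but even a randomized trial need not reveal the effect. The critical horizon is therefore $\frac{2\beta}{2\beta+1}\log_KN$ rounds. This last conclusion holds for every $\beta>1/2$.

### 1.1 Bibliographic remarks

Ogburn et al. [2] extended the single time-point theory of [1] to degrees of order $o(\sqrt N)$. Bibaut et al. [3] analyzed longitudinal TMLE and one-step estimators for a time-homogeneous transition law under mixing conditions. Li and Liu [4] obtained doubly robust longitudinal estimators when the problem can be localized to exposure histories of fixed radius. Paschalidis et al. [5] treated a parametric sequential Ising model under Dobrushin's condition. These papers cover features that we do not, such as continuous states or latent confounding. Minimax theory for network experiments has been developed in the design-based, single-period setting [6, 7]. We know of no earlier matching upper and lower bounds in degree and horizon for the longitudinal model of [1].

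Our tools have known sources. Higher-order bias correction in causal inference is due to Robins et al. [8]. Generalized jackknives go back to Schucany et al. [9]. Koltchinskii [10] used them for smooth functionals in high dimension, and Koltchinskii and Li [11] evaluated multilinear expansions at independent subsamples. Lightly penalized kernel ridge regression for linear functionals is studied in [12]. The lower bound combines moment-matching priors [13, 14] with amplification by repeated majorities [15]. The confidence interval is a group $t$-interval as in [16].

The new steps are to jackknife the joint likelihood of each layer of a causal cone, to choose the penalty separately for each such layer, and to turn the result back into a probability distribution. This lets us control the error one time point at a time, although later summary measures may depend arbitrarily on earlier outcomes.

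### 1.2 Organization of article

**Section 2:** We define the model, the target parameter and the conditions.

**Section 3:** We construct the estimator.

**Section 4:** We state the upper and lower bounds and their consequence for double robustness.

**Section 5:** We present asymptotic linearity and confidence intervals.

**Section 6:** We conclude. The proofs are in the Appendix.

## 2 Formulation of the estimation problem

**Structural equation model:** Let $T=\tau+1$. We observe $O=(W,A(0),L(1),\ldots,A(\tau),L(T))$ and treat the baseline data $W$ as fixed. Here $L(t)=(L_i(t):i\le N)\in\{0,1\}^N$ and $Y_i=L_i(T)$. The summary measure $C_{t,i}\in\mathcal C$ is a known function of the past $(W,\bar A(t-1),\bar L(t-1))$, and
$$L_i(t)=I\{U_{t,i}\le Q_t(C_{t,i})\}$$
for independent uniform errors $U_{t,i}$. Treatments are drawn given the observed past by a mechanism $g$, using independent randomness. We put no other restriction on $g$. The unknown parameter is $Q=(Q_1,\ldots,Q_T)$.

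**Causal quantity:** A stochastic intervention $g^*$ sets each treatment to a known function of the past and of an independent randomizer $U^*$ with known law. The randomizer may be shared between units. Stars denote post-intervention variables. The target is
$$\Psi(Q)=E\,\frac1N\sum_{i=1}^NY_i^*.$$

**Connectivity condition:** For $t\ge2$ there are known sets of friends $F_i(t)\ni i$, of size at most $K$, such that $C^*_{t,i}$ is a function of $U^*$ and $(\bar L^*_j(t-1):j\in F_i(t))$.

This restricts only the post-intervention world. The *cone* of unit $j$ is defined by $S_j(T)=\{j\}$ and $S_j(t-1)=\bigcup_{i\in S_j(t)}F_i(t)$. Each layer $S_j(t)$ has at most $D=K^\tau$ elements.

**Smoothness condition:** Let $\mathcal H$ be a separable reproducing kernel Hilbert space of measurable functions on $\mathcal C$, with norm $\|\cdot\|$. There are $\beta>1/2$ and $a\ge1$ such that, for each $m\ge1$, some closed subspace $\mathcal H_m$ of codimension less than $m$ satisfies
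$$\|f\|_\infty^2\le\delta_m^2\|f\|^2\quad(f\in\mathcal H_m),\qquad \delta_m^2=a\,m^{1-2\beta}(1+\log m)^a.\tag{1}$$
For fixed $R$ and $\eta>0$, the parameter space is
$$\mathcal Q=\{Q:\ \|Q_t\|\le R,\ \eta\le Q_t\le1-\eta\ \text{ for all }t\}.$$

By Fourier truncation, $H^s([0,1]^d)$ satisfies (1) with $\beta=s/d$ when $s>d/2$. The $d$-fold tensor product of $H^1[0,1]$ satisfies it with $\beta=1$ for every $d$. The latter space is the square-integrable analogue of the sectional variation class used in [1].

**Positivity condition:** Let $\bar h_t$ and $\bar h_t^*$ be the averages over $i$ of the laws of $C_{t,i}$ and $C^*_{t,i}$. Define
$$\nu_t=\frac1{ND}\sum_{j=1}^N\sum_{i\in S_j(t)}P(C^*_{t,i}\in\cdot).$$
If at each time every unit belongs to at most $K$ sets of friends, then $\nu_t\le\bar h^*_t$. We assume that, with probability at least $1-1/N$,
$$N\int f^2d\nu_t\le B\Big\{\sum_{i=1}^Nf(C_{t,i})^2+\|f\|^2\Big\}\quad\text{for all }t\text{ and all }f\in\mathcal H.\tag{2}$$

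This is a sample version of the bound on $\bar h^*_t/\bar h_t$ in [1]. Suppose that $\nu_t\le B_0\bar h_t$, and that at each time the units fall into $\Delta$ classes within which the $C_{t,i}$ are independent. Then (2) holds with $B=O(B_0\Delta\log N)$, by summing Lemma 1 of the Appendix over the classes. In the model of [1], $\Delta$ is bounded when the horizon, in-degrees and out-degrees are bounded.

Throughout, $\tau\le\log N$ and $B\le(\log N)^a$. Everything except $\mathcal H,\beta,a,R,\eta$ and the integer $G$ below may vary with $N$. We write $x\preceq y$ if $x\le C_0(\log N)^{C_0}y$ for a constant $C_0$ depending only on these fixed quantities. Finally, put
$$r_N=D^{1+1/(2\beta)}/N.$$

## 3 The jackknifed G-computation estimator

### 3.1 G-computation on a cone

Draw a unit $\iota$ uniformly at random and draw $U^*$. Let
$$X_t=(L^*_i(t):i\in S_\iota(t)),\qquad \Gamma_t=(\iota,U^*,X_1,\ldots,X_{t-1}).$$
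The vector $\mathbf c_t=(C^*_{t,i}:i\in S_\iota(t))$ is a known function of $\Gamma_t$. For $x\in\mathbb R^n$, define
$$p_x(y)=\prod_{q=1}^nx_q^{y_q}(1-x_q)^{1-y_q},\qquad y\in\{0,1\}^n.$$
This is a signed measure of total mass one. Given $\Gamma_t$, the layer $X_t$ has law $p_{Q_t(\mathbf c_t)}$. Write $P^*$ and $E^*$ for the law of this process and its expectation, and put $Y=X_T$. Then $\Psi(Q)=E^*Y$. We estimate each layer's conditional law and substitute.

### 3.2 Estimating the law of a layer

**Folds:** Fix an integer $G\ge1$ and a minimal penalty $\lambda_0\in[1/N,1]$. Let $J=\lceil\log N\rceil$. At each time $t$, assign the units independently and uniformly to $GJ$ folds $I_{t,j}$, ignoring the network. Suppressing $t$, define
$$\hat Q_{j,\lambda}=\arg\min_{f\in\mathcal H}\ GJ\sum_{i\in I_{t,j}}\{L_i(t)-f(C_{t,i})\}^2+\lambda\|f\|^2,$$
$$\|f\|_{j,\lambda}^2=GJ\sum_{i\in I_{t,j}}f(C_{t,i})^2+\lambda\|f\|^2.$$
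The folds form $G$ blocks of $J$ folds each. We describe the estimator for the first block.

**Choice of penalty:** The total leverage of $\mathbf c=(c_1,\ldots,c_n)$ is
$$v_{j,\lambda}(\mathbf c)=\sum_{q=1}^n\ \sup_{f\ne0}\frac{f(c_q)^2}{\|f\|^2_{j,\lambda}}.$$
Let $\lambda(\mathbf c)$ be the smallest point of the grid $\{\lambda_0,2\lambda_0,4\lambda_0,\ldots\}$ at which $\max_{j\le J}v_{j,\lambda}(\mathbf c)\le J^{-7}$. It exists because $v_{j,\lambda}(\mathbf c)\le an/\lambda$.

**Jackknife:** Put $x_j=\hat Q_{j,\lambda(\mathbf c)}(\mathbf c)\in\mathbb R^n$. For nonempty $\mathcal J\subset\{1,\ldots,J\}$, let $\bar x_{\mathcal J}$ be the average of $(x_j:j\in\mathcal J)$. Define
$$\tilde p=\sum_{\mathcal J}\omega_{\mathcal J}\,p_{\bar x_{\mathcal J}},\qquad\omega_{\mathcal J}=\frac{(-1)^{J-|\mathcal J|}\,|\mathcal J|^J}{J!}.\tag{3}$$
The weights sum to one. Let $\hat p_t(\cdot\mid\mathbf c)$ be the positive part of $\tilde p$, normalized to be a probability distribution.

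**Substitution:** Let $\psi_N^{(1)}$ be the mean of $Y$ when each layer is drawn from $\hat p_t(\cdot\mid\mathbf c_t)$. The other blocks give $\psi^{(2)}_N,\ldots,\psi_N^{(G)}$, and our estimator $\psi_N$ is the average of the $G$ values. It lies in $[0,1]$ and uses none of $g,\beta,R,\eta,B$.

A plug-in estimator repeats the same regression error at every node of a layer. The combination (3) cancels these repetitions up to order $J$, leaving only products of errors from different folds.

## 4 The minimax rate

**Theorem 1** *Assume the connectivity, smoothness and positivity conditions of Section 2, and take $\lambda_0=1$. Then, for every treatment mechanism,*
$$E_0|\psi_N-\Psi(Q)|\preceq\sqrt{D/N}+r_N^{\min(\beta,1)},$$
*where $E_0$ is expectation over the data and the folds.*

A lower bound requires that $\mathcal H$ be as large as $\beta$ indicates.

**Richness condition:** $\mathcal H$ contains the constants, and there is an $a'$ with the following property. For each $m\ge2$ there are $\varphi_1,\ldots,\varphi_m\in\mathcal H$ with values in $[0,1]$ and disjoint supports, each attaining the value 1, such that
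$$\Big\|\sum_k\theta_k\varphi_k\Big\|\le a'm^\beta\max_k|\theta_k|\quad\text{for all }\theta.$$
In addition, $\eta\le1/4$ and $R\ge\|1\|+a'2^\beta$.

Rescaled bump functions give such $\varphi_k$ for both examples in Section 2. For the tensor product, take bumps in the first coordinate.

**Theorem 2** *Assume the richness condition and $K^\tau\le N/3$. Let $D_0=\max(1,K/72)^\tau$. There are summary measures, a completely randomized design $g$ and an intervention $g^*$ such that the connectivity condition holds, (2) holds surely with $B=4$ for every $Q$, and*
$$\inf_{\hat\psi}\sup_{Q\in\mathcal Q}E_0|\hat\psi-\Psi(Q)|\ge c_0\min\left\{1,\ \sqrt{\frac{D_0}N}+\frac{D_0^{1+1/(2\beta)}}{N(\log N)^8}\right\}$$
*for all large $N$. The constant $c_0>0$ is absolute, and the estimators $\hat\psi$ may use $g$.*

Take $B\ge4$. For given summary measures, $g$ and $g^*$, consider the minimax mean absolute error over those $Q\in\mathcal Q$ that satisfy the positivity condition. Let $\mathcal R_N(K,\tau)$ be its supremum over all choices that satisfy the connectivity condition.

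**Corollary 1** *Assume the smoothness and richness conditions, and $D=K^\tau\le N/3$.*

1. *If $\beta\ge1$ and $\tau$ is fixed, then $\mathcal R_N(K,\tau)$ equals $\min\{1,\sqrt{D/N}+r_N\}$ up to a power of $\log N$. If $\beta\ge1$, $K\to\infty$ and $\tau$ varies, the same holds up to a factor $N^{o(1)}$.*
2. *Let $\beta>1/2$, $K\to\infty$ and $D=N^{\gamma+o(1)}$. Then $\mathcal R_N(K,\tau)$ tends to zero at a polynomial rate if $\gamma<2\beta/(2\beta+1)$. It is bounded away from zero if $\gamma>2\beta/(2\beta+1)$.*

**Proof:** Combine the two theorems, using $D/D_0\le72^\tau$. This factor is constant for fixed $\tau$, and is $N^{o(1)}$ when $K\to\infty$. □

### 4.1 Implication for double robustness

In the main construction for Theorem 2, doses are randomized to individuals, while the intervention assigns one dose to each cluster. The marginal dose distribution is the same in both worlds. Only $Q_1$ needs to be unknown, and its density ratio $\bar h_1^*/\bar h_1$ is identically one. For fixed $\tau$, both the counterfactual average outcome and the efficient influence curve have variance $O(D/N)$; see (5) below.

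Even so, no estimator has uniform error $O(\sqrt{D/N})$ when $\gamma>\beta/(\beta+1)$, and none is uniformly consistent when $\gamma>2\beta/(2\beta+1)$. On networks of growing degree, no change of estimator can therefore restore uniformly the robustness whose loss was noticed in [1].

## 5 Asymptotic linearity and statistical inference

Assume $\nu_t\le B\bar h_t$. Let $\mu_t(f)$ be the derivative of $\Psi$ when $Q_t$ is perturbed in the direction $f$. We show in the Appendix that $\mu_t(f)=N\int\alpha_tf\,d\bar h_t$ for a function $\alpha_t$. For binary states, the efficient influence curve of [1], without its baseline term, is
$$IC=\sum_{t,i}\alpha_t(C_{t,i})\,\xi_{t,i},\qquad\xi_{t,i}=L_i(t)-Q_t(C_{t,i}).\tag{4}$$
Writing $\sigma_N^2$ for its variance, we also show that
$$|\alpha_t|\le BD/N,\qquad\sigma_N^2\le TBD/(\eta^2N).\tag{5}$$
Let $w_N=(D/N)(N/\lambda_0)^{1/(2\beta)}$, and at time $t$ put $\|f\|_0^2=N\int f^2d\bar h_t+\lambda_0\|f\|^2$.

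**Theorem 3** *Fix $\tau$ and $G\ge2$. Assume the connectivity and smoothness conditions, $\nu_t\le B\bar h_t$ for all $t$, and the following.*

**Stable design:** *In probability,*
$$\max_{t,j}\sup_{f\ne0}\left|\frac{\|f\|_{j,\lambda_0}^2}{\|f\|_0^2}-1\right|\to0,\qquad\frac1{\sigma_N^2}\sum_{t,i}\{\alpha_t^2Q_t(1-Q_t)\}(C_{t,i})\to1.$$

**Approximation condition:** *There are nonrandom $f_t\in\mathcal H$, depending on $N$, with*
$$N\int(f_t-\alpha_t)^2d\bar h_t+\lambda_0\|f_t\|^2=o(\sigma_N^2).$$

**Rate condition:** *For some $c>0$ and all large $N$,*
$$\sqrt{D/N}\,\big(\lambda_0^{1/2}+w_N^{1/4}\big)+r_N^{\min(\beta,1)}\le N^{-c}\sigma_N.$$

*Then $\psi_N-\Psi(Q)=IC+o_P(\sigma_N)$, and $\{\psi_N-\Psi(Q)\}/\sigma_N$ converges to a standard normal distribution. If $s_N^2$ is the sample variance of $\psi_N^{(1)},\ldots,\psi_N^{(G)}$, then $\sqrt G\{\psi_N-\Psi(Q)\}/s_N$ converges to Student's distribution with $G-1$ degrees of freedom.*

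Thus $\psi_N\pm t_{G-1,0.975}\,s_N/\sqrt G$ is an asymptotic 0.95-confidence interval, although units in different blocks influence each other.

**Remark on the conditions:** Suppose that $\beta\ge1$ and that $\sigma_N^2$ has the order $D/N$. If $D\le N^\gamma$ with $\gamma<\beta/(\beta+1)$, the rate condition holds for $\lambda_0=N^{-\epsilon}$ with $\epsilon>0$ small. This is the exponent at which Theorem 2 starts to exclude uniform error $O(\sqrt{D/N})$.

Stability is a law of large numbers for the summary measures. Suppose that at each time they have a dependency graph of degree less than $\Delta$, and that $\|f\|_\infty^2\le\kappa\|f\|_0^2$. Chebyshev's inequality gives the first limit, in Hilbert–Schmidt norm, if $\Delta NJ\kappa^2\to0$. It gives the second if $\Delta\max_t\|\alpha_t\|_\infty^2=o(\sigma_N^2)$.

## 6 Summary and concluding remarks

For binary contagion with smooth transition probabilities and positivity in the sample, degree and horizon enter the minimax exponent through the cone size $K^\tau$. We found the minimax rate for $\beta\ge1$ and the consistency threshold for all $\beta>1/2$.

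Several questions remain open. For $1/2<\beta<1$, our bounds leave a polynomial gap when $D$ lies between $N^{1-1/(2\beta)}$ and the consistency threshold. For bounded $K$ and growing $\tau$, the constant 72 matters and the exponents do not match. Our rate is a worst case over networks and summary measures, and particular networks can be easier. We have not treated continuous time-varying states. Finally, the logarithmic factors are large, so a practical version would need a lower-order jackknife and a simulation study.

# Appendix

## Introduction to Appendix

We first give a template for Theorem 1 that rests on three ingredients, (A1)–(A3). We then prove these, followed by Theorems 2 and 3.

For the upper bounds, we may assume that $N$ is large and $r_N\le1$, so that $D\le N$. It suffices to treat the first block. Let $\mathcal F_t$ be generated by all fold assignments and all data preceding $L(t)$. Given $\mathcal F_t$, the $\xi_{t,i}$ are independent, centered and bounded by one.

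The operator $E^*$ integrates over a fresh cone, with the data held fixed. Write $|f|_{\mathbf c}^2=\sum_qf(c_q)^2$, so that $E^*|f|^2_{\mathbf c_t}=D\int f^2d\nu_t$. Put $\lambda^*=D^{1/(2\beta)}$, so that $r_N=D\lambda^*/N$.

We use Rio's inequality [17, Theorem 2.1]: for martingale differences $d_q$ and $\rho\ge2$,
$$\Big\|\sum_qd_q\Big\|_{L^\rho}^2\le(\rho-1)\sum_q\|d_q\|_{L^\rho}^2.\tag{6}$$

## General template of proof of Theorem 1

Given a number $B'\preceq1$, let $\mathcal E_t\in\mathcal F_t$ be the event that the following holds at time $t$ and at all earlier times:
$$E^*|f|_{\mathbf c_t}^2\le B'\frac DN\|f\|_{j,\lambda_0}^2\quad\text{for all }j\text{ and }f\in\mathcal H.\tag{7}$$
The same bound then holds for all $\lambda\ge\lambda_0$. Apart from (A1), the template is valid for every $\lambda_0\in[1/N,1]$.

**(A1) Positivity in each fold.** Under the conditions of Theorem 1, we can choose $B'\preceq1$ so that $P(\mathcal E_T)\ge1-2/N$.

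**(A2) Ridge regression.** The error $e_{j,\lambda}=\hat Q_{j,\lambda}-Q_t$ equals $b_{j,\lambda}+\zeta_{j,\lambda}$, where $b_{j,\lambda}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the $\zeta_{j,\lambda}$ are centered and independent across $j$. For a linear functional $\mu$ with dual norm $\|\mu\|_{j,\lambda}$, and for $\rho\ge2$, we have conditionally on $\mathcal F_t$
$$\|b_{j,\lambda}\|_{j,\lambda}^2\le R^2\lambda,\qquad\|\mu(\zeta_{j,\lambda})\|_{L^\rho}^2\le\rho GJ\|\mu\|_{j,\lambda}^2.\tag{8}$$
On $\mathcal E_t$, for $\lambda_0\le\lambda\le\lambda^*$,
$$P^*\{\lambda(\mathbf c_t)>\lambda\}\preceq r_N(\lambda^*/\lambda)^{1/(2\beta-1)},\qquad E^*v_{j,\lambda_0}(\mathbf c_t)\preceq w_N.\tag{9}$$

**(A3) Expansion of the jackknife.** Let $\theta\in[\eta,1-\eta]^n$, $y\sim p_\theta$ and $\varepsilon_q=(y_q-\theta_q)/\{\theta_q(1-\theta_q)\}$. For vectors $e_1,\ldots,e_J\in\mathbb R^n$, define
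$$\Phi_k[e_1,\ldots,e_k]=\sum_{q_1<\cdots<q_k}\prod_{l=1}^ke_l(q_l)\varepsilon_{q_l},\qquad\Phi=\sum_{k=1}^J\operatorname{avg}\,\Phi_k[e_{j_1},\ldots,e_{j_k}].$$
The average is over ordered tuples of *distinct* indices in $\{1,\ldots,J\}$. With $|\cdot|$ the Euclidean norm, for all $k\ge1$ and $\rho\ge2$,
$$\|\Phi_k[e_1,\ldots,e_k]\|_{L^\rho}\le(\sqrt\rho/\eta)^k\prod_l|e_l|.\tag{10}$$
Suppose $\max_j|e_j|\le J^{-2}$. Build $\hat p$ from $x_j=\theta+e_j$ as in Section 3.2, and put $\ell=\hat p/p_\theta$. For $N$ larger than a constant depending only on $\eta$,
$$E|\ell-1-\Phi|\le1/N,\qquad E\big[\ell\,I\{\ell>1+1/T\}\big]\le1/N.\tag{11}$$

**Step 1: Telescoping over time.** Let $\ell_t=\hat p_t(X_t\mid\mathbf c_t)/p_{Q_t(\mathbf c_t)}(X_t)$. Then $\psi_N^{(1)}=E^*[Y\ell_1\cdots\ell_T]$, so
$$\psi^{(1)}_N-\Psi(Q)=\sum_tE^*\big[\ell_1\cdots\ell_{t-1}\,E^*\{Y(\ell_t-1)\mid\Gamma_t\}\big].$$
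The inner expectation is a difference of two means of a $[0,1]$-valued variable, so it lies in $[-1,1]$. Define
$$Z_t=\prod_{t'<t}\ell_{t'}I\{\ell_{t'}\le1+1/T\},\qquad 0\le Z_t\le3.$$
Replacing $\ell_1\cdots\ell_{t-1}$ by $Z_t$ changes the $t$th term by at most
$$1-E^*Z_t=\sum_{t'<t}E^*\big[Z_{t'}\ell_{t'}I\{\ell_{t'}>1+1/T\}\big].\tag{12}$$
As a function of $\Gamma_t$, the weight $Z_t$ is determined by $\mathcal F_t$.

**Step 2: Removing exceptional histories.** Call $\Gamma_t$ *regular* if $\lambda(\mathbf c_t)\le\lambda^*$ and $|b_{j,\lambda(\mathbf c_t)}|_{\mathbf c_t}\le J^{-2}/2$ for all $j\le J$. The set of regular histories is determined by $\mathcal F_t$. There are $O(\log N)$ grid points up to $\lambda^*$. Hence (7)–(9) and Markov's inequality give, on $\mathcal E_t$,
$$P^*(\Gamma_t\text{ is not regular})\le P^*\{\lambda(\mathbf c_t)>\lambda^*\}+\sum_{j\le J}\sum_{\lambda\le\lambda^*}4J^4B'\frac DNR^2\lambda\preceq r_N.\tag{13}$$

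Fix a regular history. Write $\mathbf c=\mathbf c_t$ and $\lambda=\lambda(\mathbf c)$, and condition on $\mathcal F_t$. By (8) and Minkowski's inequality,
$$\big\|\,|\zeta_{j,\lambda}|^2_{\mathbf c}\big\|_{L^J}\le2GJ^2v_{j,\lambda}(\mathbf c)\le2GJ^{-5}.$$
It follows that, for large $N$,
$$E_0(|e_{j,\lambda}|_{\mathbf c}^2\mid\mathcal F_t)\le J^{-4},\qquad P\big(\max_j|e_{j,\lambda}|_{\mathbf c}>J^{-2}\mid\mathcal F_t\big)\le J(8G/J)^J\le N^{-2}.\tag{14}$$

Form $\Phi$ from the vectors $e_{j,\lambda}(\mathbf c)$, with $y=X_t$. By (10), (14) and independence of the folds, its $L^2$ norm over $L(t)$ and $X_t$ is at most $\sum_{k\ge1}(\sqrt2J^{-2}/\eta)^k\le1$. Apply (11) off the exceptional event in (14), and Cauchy–Schwarz on that event. For every regular history this gives
$$E_0\big[E^*(|\ell_t-1-\Phi|\mid\Gamma_t)\mid\mathcal F_t\big]\le\frac4N,\qquad E_0\big[E^*(\ell_tI\{\ell_t>1+1/T\}\mid\Gamma_t)\mid\mathcal F_t\big]\le\frac2N.\tag{15}$$

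Let $\chi_{t,\lambda}$ indicate that $\Gamma_t$ is regular and $\lambda(\mathbf c_t)=\lambda$. Combining (12), (13) and (15), and using $1/N\le r_N$, we obtain
$$\psi_N^{(1)}-\Psi(Q)=\sum_t\sum_{\lambda\le\lambda^*}\sum_{k=1}^J\operatorname{avg}V_{t,\lambda,k}+\mathrm{Rem},\qquad E_0\big[|\mathrm{Rem}|\,I(\mathcal E_T)\big]\preceq r_N,\tag{16}$$
where, for distinct $j_1,\ldots,j_k$,
$$V_{t,\lambda,k}=E^*\big\{Z_t\,\chi_{t,\lambda}\,Y\,\Phi_k[e_{j_1,\lambda}(\mathbf c_t),\ldots,e_{j_k,\lambda}(\mathbf c_t)]\big\}.$$

**Step 3: Bounding the multilinear terms.** Condition on $\mathcal F_t$ and on the outcomes in folds $j_2,\ldots,j_k$. Then $V_{t,\lambda,k}=\mu(e_{j_1,\lambda})$ for a fixed linear functional $\mu$. By (10), applied given $\Gamma_t$,
$$|\mu(f)|\le3(\sqrt2/\eta)^k\,E^*\Big[\chi_{t,\lambda}\,|f|_{\mathbf c_t}\prod_{l\ge2}|e_{j_l,\lambda}|_{\mathbf c_t}\Big].$$
On $\mathcal E_t$, Cauchy–Schwarz and (7) give
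$$\|\mu\|^2_{j_1,\lambda}\le9(2/\eta^2)^kB'\frac DN\,E^*\Big[\chi_{t,\lambda}\prod_{l\ge2}|e_{j_l,\lambda}|^2_{\mathbf c_t}\Big].$$
Apply (8) to fold $j_1$, and then integrate over the other, independent folds. Uniformly in $k$,
$$E_0(V_{t,\lambda,k}^2\mid\mathcal F_t)\preceq(1+\lambda)\frac DN\,E^*\Big[\chi_{t,\lambda}\prod_{l\ge2}\frac2{\eta^2}E_0\big(|e_{j_l,\lambda}|^2_{\mathbf c_t}\mid\mathcal F_t\big)\Big].\tag{17}$$
By (14), every factor in the product is at most one for large $N$. Thus (17) is $\preceq(1+\lambda)(D/N)\pi_\lambda$, where $\pi_\lambda=P^*\{\lambda(\mathbf c_t)=\lambda\}$.

For $\lambda=\lambda_0$ this is $\preceq D/N$. For $\lambda_0<\lambda\le\lambda^*$, put $x=\lambda/\lambda^*\le1$ and apply (9) at $\lambda/2$:
$$\lambda\frac DN\pi_\lambda\preceq r_Nx\min\{1,\ r_Nx^{-1/(2\beta-1)}\}\le r_N^{2\min(\beta,1)}.\tag{18}$$
The last step uses $\min(1,z)\le z^{\min(1,2\beta-1)}$.

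Every term of (16) therefore has conditional second moment $\preceq D/N+r_N^{2\min(\beta,1)}$ on $\mathcal E_t$. There are $O(\log^3N)$ averages to sum. Off $\mathcal E_T$ the error is at most one, so (A1) completes the proof. □

## Proof of (A1)

**Lemma 1** *Let $(u_i,C_i)$ be at most $N$ independent pairs with $0\le u_i\le\bar u$. With probability at least $1-N^{-3}$, every $f\in\mathcal H$ satisfies*
$$E\sum_iu_if(C_i)^2\le8\sum_iu_if(C_i)^2+C_0\bar u(\log N)\|f\|^2,$$
*where $C_0$ depends only on $a$ and $\beta$.*

**Proof:** We use the matrix Chernoff bound [18, Theorem 1.1]. If independent positive semidefinite $m\times m$ matrices have norms at most $\varrho$ and expected sum equal to the identity, then the least eigenvalue of their sum is at least $1/2$, except with probability $m\exp\{-1/(8\varrho)\}$.

Choose $m$, bounded by a power of $N$, with $\delta_m^2\le1/N$. Let $\lambda=8a\bar u\log(mN^3)$. Give $\mathcal H_m^\perp$ the squared norm $E\sum_iu_if(C_i)^2+\lambda\|f\|^2$. By (1) with $m=1$, each quadratic form $u_if(C_i)^2$ has norm at most $a\bar u/\lambda$. Split the deterministic form $\lambda\|f\|^2$ into equal pieces that obey the same bound. The Chernoff bound gives, with probability at least $1-N^{-3}$,
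$$E\sum_iu_if(C_i)^2\le2\sum_iu_if(C_i)^2+\lambda\|f\|^2\quad\text{on }\mathcal H_m^\perp.$$
Write a general $f$ as $f'+f''$, with $f'\in\mathcal H_m^\perp$ and $f''\in\mathcal H_m$. Then $\sum_iu_if''(C_i)^2\le\bar u\|f\|^2$ surely. Two applications of $(x+y)^2\le2x^2+2y^2$ give the claim, with last term $(2\lambda+10\bar u)\|f\|^2$. □

For each $t$ and $j$, apply the lemma conditionally on the data, with $u_i=GJ\,I\{i\in I_{t,j}\}$. It gives $\sum_if(C_{t,i})^2\preceq\|f\|_{j,1}^2$. Together with (2), this proves (7), except with probability $1/N+TGJ/N^3\le2/N$. □

## Proof of (A2)

The normal equations read
$$\langle e_{j,\lambda},f\rangle_{j,\lambda}=-\lambda\langle Q_t,f\rangle+GJ\sum_{i\in I_{t,j}}\xi_{t,i}f(C_{t,i}).$$
Let the two terms define $b_{j,\lambda}$ and $\zeta_{j,\lambda}$. The first bound in (8) follows from $\lambda|\langle Q_t,f\rangle|\le R\sqrt\lambda\|f\|_{j,\lambda}$. If $\mu=\langle\hat\alpha,\cdot\rangle_{j,\lambda}$, then
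$$\mu(\zeta_{j,\lambda})=GJ\sum_{i\in I_{t,j}}\hat\alpha(C_{t,i})\,\xi_{t,i}.\tag{19}$$
The squared coefficients sum to at most $GJ\|\hat\alpha\|^2_{j,\lambda}$, so (6) gives the second bound. Independence holds because the folds are disjoint.

For (9), take a $\|\cdot\|_{j,\lambda}$-orthonormal basis $(f_k)$ of the orthogonal complement of $\mathcal H_m$ in that inner product. It has fewer than $m$ elements. Decompose each evaluation functional along $\mathcal H_m$ and this complement. By (1) and (7),
$$v_{j,\lambda}(\mathbf c_t)\le\frac{D\delta_m^2}\lambda+\sum_k|f_k|^2_{\mathbf c_t},\qquad E^*\sum_k|f_k|^2_{\mathbf c_t}\le\frac{B'Dm}N.$$
Taking $\lambda=\lambda_0$ and $m=\lceil(N/\lambda_0)^{1/(2\beta)}\rceil$ gives the second part of (9).

For the first part, we may round $\lambda$ down to a grid point. Since $1\le D/\lambda\le N^2$, there is an $m\preceq(D/\lambda)^{1/(2\beta-1)}$ with $D\delta_m^2/\lambda\le J^{-7}/2$. If $\lambda(\mathbf c_t)>\lambda$, then $\sum_k|f_k|^2_{\mathbf c_t}>J^{-7}/2$ for some fold. Markov's inequality bounds the probability of this by
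$$2J^8B'\frac{Dm}N\preceq\frac DN\Big(\frac D\lambda\Big)^{1/(2\beta-1)}=r_N\Big(\frac{\lambda^*}\lambda\Big)^{1/(2\beta-1)}.\qquad\square$$

## Proof of (A3)

Group the terms of $\Phi_k$ by their last index $q_k$. This writes $\Phi_k$ as a sum of martingale differences $\varepsilon_qe_k(q)\Phi_{k-1}^{<q}$, where $\Phi_{k-1}^{<q}$ uses only coordinates below $q$. Since $|\varepsilon_q|\le1/\eta$, induction with (6) gives (10).

With $\Phi_0=1$, we have
$$p_{\theta+e}/p_\theta=\prod_q\{1+e(q)\varepsilon_q\}=\sum_{k\ge0}\Phi_k[e,\ldots,e].$$
For $0\le k\le J$, multilinearity gives
$$|\mathcal J|^J\,\Phi_k[\bar e_{\mathcal J},\ldots,\bar e_{\mathcal J}]=\sum_{j_1,\ldots,j_J\in\mathcal J}\Phi_k[e_{j_1},\ldots,e_{j_k}].$$
The sum of $(-1)^{J-|\mathcal J|}$ over all $\mathcal J\supset\{j_1,\ldots,j_J\}$ is one if $(j_1,\ldots,j_J)$ is a permutation, and zero otherwise. Therefore
$$\sum_{\mathcal J}\omega_{\mathcal J}\Phi_k[\bar e_{\mathcal J},\ldots,\bar e_{\mathcal J}]=\operatorname{avg}\,\Phi_k[e_{j_1},\ldots,e_{j_k}].$$
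The case $k=0$ shows that the weights sum to one.

Thus $\Lambda=\tilde p/p_\theta$ equals $1+\Phi$ plus terms of order $k>J$. Put $u=\sqrt{2J}\,J^{-2}/\eta$. Since $T\le J+1$, we have $uT\to0$. Also $\sum|\omega_{\mathcal J}|\le2^JJ^J/J!\le6^J$. By (10), for large $N$,
$$\|\Lambda-1-\Phi\|_{L^{2J}}\le2u(6u)^J,\qquad\|\Lambda-1\|_{L^{2J}}\le4u.$$
Markov's inequality and Cauchy–Schwarz now give
$$E\big[|\Lambda|\,I\{|\Lambda-1|>1/T\}\big]\le2(4uT)^J.$$
Because $J\ge\log N$, both $(6u)^J$ and $(4uT)^J$ are $o(1/N)$.

Finally, $E\Lambda=1$, so $\ell=\Lambda_+/E\Lambda_+$ satisfies $\ell\le\Lambda_+$ and $E|\ell-\Lambda|=2E\Lambda_-$. Each of the events $\Lambda<0$ and $\ell>1+1/T$ implies $|\Lambda-1|>1/T$. This proves (11). □

## Proof of Theorem 2

If $D_0=1$, take constant summary measures. The problem then contains that of estimating a Bernoulli mean, which gives the required order $N^{-1/2}$. Assume from now on that $K>72$ and $\tau\ge1$.

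**The network.** Let $K'$ be the largest odd integer not exceeding $K$. Form $\lfloor N/(3K'^\tau)\rfloor$ clusters, each indexed by $\{1,\ldots,K'\}^\tau$. They contain a fraction $\varrho\in[1/6,1/3]$ of the units. For $t\ge2$, the friends of a clustered unit are the members of its cluster that agree with it outside coordinate $t-1$.

Use the richness condition with $m=2$ to set $Q_t=1/4+\varphi_1/2$ for $t\ge2$. There are points $z_0,z_1$ with $Q_t(z_0)=1/4$ and $Q_t(z_1)=3/4$. A clustered unit has summary measure $z_1$ if a majority of its friends had state 1 at time $t-1$, and $z_0$ otherwise.

The other units are their own only friends. At least $N/4$ of them have summary measure $z_0$ at all times $t\ge2$. The rest, also at least $N/4$, have $z_1$.

**The design and the intervention.** The summary measure $C_{1,i}=A_i(0)$ is a dose. The design allocates a fixed list of $N$ doses to the units by a uniform random permutation. The intervention draws one dose uniformly from the list for each cluster, and one for each other unit, all independently.

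Thus $\bar h^*_1=\bar h_1$ is the empirical distribution of the observed doses. Every unit belongs to at most $K$ sets of friends at each time, so $\nu_t\le\bar h_t^*$. Hence (2) holds surely with $B=4$, whatever $Q$ is.

**Amplification.** Suppose a cluster receives a dose at which $Q_1=1/2+\theta$. Let $1/2+\phi(\theta)$ be the mean outcome of its members. Then $\phi$ is continuous, $\phi(0)=0$ and $|\phi|\le1/4$.

The states entering a majority depend on disjoint sets of errors, so they are independent and identically distributed given the dose. Let $M(x)=P\{\mathrm{Bin}(K',1/2+x)>K'/2\}$. For $0\le x\le1/(2\sqrt{K'})$,
$$M'(x)=K'\binom{K'-1}{(K'-1)/2}(1/4-x^2)^{(K'-1)/2}\ge\sqrt{K'}/3.$$
One round therefore turns an excess probability $x\ge0$ into
$$\{M(x)-1/2\}/2\ge\min\{\sqrt{K/72}\,x,\ 1/12\}.$$
By induction,
$$\phi(\theta)\ge\min\{\sqrt{D_0}\,\theta,\ 1/12\},\qquad0\le\theta\le1/4.\tag{20}$$
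Only $Q_1$ varies below, so the data after time 1 carry no further information.

**The first term.** Take any list of doses, and compare $Q_1\equiv1/2$ with $Q_1\equiv1/2+1/(4\sqrt N)$. The chi-squared divergence between the data distributions is at most $\exp(1/4)-1$. By (20), the targets differ by at least a constant times $\sqrt{D_0/N}$. The two-point method gives the first term.

**The second term.** If $D_0\le J^6$, the second term is smaller than the first for large $N$. Otherwise let $\delta=24J^2/\sqrt{D_0}$, which tends to zero.

No polynomial $P$ of degree at most $J$ is within $1/96$ of $\phi$ on $[-\delta,\delta]$. Such a polynomial would be bounded by one, so Markov's polynomial inequality would give $|P'|\le J^2/\delta$. Then $P(D_0^{-1/2})-P(0)\le1/24$, whereas (20) forces this difference to be at least $1/16$.

By the Hahn–Banach theorem, there are therefore probability measures $\Pi_0,\Pi_1$ on $[-\delta,\delta]$ with equal moments up to order $J$, and with
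$$\int\phi\,d\Pi_1-\int\phi\,d\Pi_0\ge1/48.$$

Put $n=\lfloor1/(100\delta^2)\rfloor$ and $m=\lfloor\min(\delta^{-1/\beta},N/n)\rfloor$. Both tend to infinity, since $\delta\le24/J$ and $n\le N/J^4$. Take $m+1$ functions from the richness condition, and points $x_k$ with $\varphi_k(x_k)=1$. The list contains each of $x_1,\ldots,x_m$ exactly $n$ times, and is filled up with $x_{m+1}$. Let
$$Q_1=\frac12+\sum_{k=1}^m\theta_k\varphi_k,$$
where the $\theta_k$ are independent draws from $\Pi_0$ under the first prior and from $\Pi_1$ under the second. Since $(m+1)^\beta\delta\le2^\beta$, these parameters belong to $\mathcal Q$.

Given the allocation, the data at different doses are independent under either prior. At one dose, the likelihood ratio against fair coins is
$$\sum_{S}(2\theta)^{|S|}\prod_{i\in S}\{2L_i(1)-1\},$$
where $S$ ranges over subsets of the $n$ units. The products are orthonormal. By moment matching, the two mixture likelihood ratios have squared $L^2$ distance at most
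$$4\sum_{k>J}(4n\delta^2)^k\le25^{-J}.$$
The full data distributions thus have total variation distance at most $m5^{-J}\le N^{1-\log5}$, which tends to zero.

On the other hand,
$$\Psi(Q)=\text{constant}+\varrho\frac nN\sum_{k=1}^m\phi(\theta_k).$$
Its prior means differ by at least $\varrho nm/(48N)$, and its prior standard deviations are at most $\varrho n\sqrt m/(4N)$. Under each prior it therefore lies within a quarter of the gap of its mean, with probability tending to one. An estimator with error below a quarter of the gap would identify the prior, while any test has error probabilities summing to $1-o(1)$.

The minimax risk is consequently at least a constant times $nm/N$. Since $2+1/\beta<4$, this is at least a constant times
$$\min\{1,\ \delta^{-2-1/\beta}/N\}\ge24^{-4}\min\{1,\ D_0^{1+1/(2\beta)}/(NJ^8)\}.\qquad\square$$

## Proof of Theorem 3

**The derivative.** Differentiating the law of the cone gives $\mu_t(f)=E^*\{Y\Phi_1[f(\mathbf c_t)]\}$. Each $E^*(Y\varepsilon_q\mid\Gamma_t)$ is a difference of two conditional means of $Y$. Hence
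$$|\mu_t(f)|\le D\int|f|\,d\nu_t\le BD\int|f|\,d\bar h_t.$$
This gives the existence of $\alpha_t$ and the first bound in (5). Orthogonality of the $\varepsilon_q$ gives $\mu_t(f)^2\le\eta^{-2}BD\int f^2d\bar h_t$. Taking $f=\alpha_t$ proves the second.

The rate condition and (5) imply $w_N\to0$. Hence $D\le N$ and $r_N\le w_N$ for large $N$. By stability, $P(\mathcal E_T)\to1$ with $B'=2B$, so expansion (16) applies. The expectations below at time $t$ are restricted to $\mathcal E_t$.

**Negligible terms.** For $\lambda>\lambda_0$, Markov's inequality and (9) give $\pi_\lambda\preceq w_N$. By (17) and (18), these terms have second moment $\preceq Dw_N/N+r_N^{2\min(\beta,1)}$.

For $\lambda=\lambda_0$, (8) gives
$$E_0(|e_{j,\lambda_0}|^2_{\mathbf c}\mid\mathcal F_t)\preceq v_{j,\lambda_0}(\mathbf c).\tag{21}$$
When $k\ge2$, use this for one factor of (17). By (9), those terms have second moment $\preceq Dw_N/N$.

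**The linear term.** It remains to treat $k=1$ and $\lambda=\lambda_0$. We replace $Z_t\chi_{t,\lambda_0}$ by one. Each $\ell_{t'}$ has conditional mean one, so $E^*|\ell_1\cdots\ell_{t-1}-1|\le\sum_{t'<t}E^*|\ell_{t'}-1|$. Since $|Z_t\chi_{t,\lambda_0}-1|\le2$,
$$\tfrac12E^*(Z_t\chi_{t,\lambda_0}-1)^2\le P^*(\chi_{t,\lambda_0}=0)+(1-E^*Z_t)+\sum_{t'<t}E^*|\ell_{t'}-1|.$$
The first two terms have expectation $\preceq w_N$, by (9), (12), (13) and (15). In the last sum, histories with $\chi_{t',\lambda_0}=0$ contribute $\preceq w_N$. On the other histories, (15) lets us replace $\ell_{t'}-1$ by $\Phi$. Then (9), (10), (14) and (21) bound the expectation by $\preceq\sqrt{w_N}$.

By the argument of Step 3, the replacement has mean squared error $\preceq(D/N)\sqrt{w_N}$. It leaves $\mu_t(e_{j,\lambda_0})$. Moreover, $|\mu_t(b_{j,\lambda_0})|\preceq\sqrt{\lambda_0D/N}$ by (7) and (8). The rate condition now gives
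$$\psi_N^{(1)}-\Psi(Q)=\sum_t\frac1J\sum_{j\le J}\mu_t(\zeta_{j,\lambda_0})+o_P(\sigma_N).$$

**Identifying the weights.** Let $\hat\alpha_j$ represent $\mu_t$ in $\langle\cdot,\cdot\rangle_{j,\lambda_0}$. The approximation condition gives $\|f_t\|_0=O(\sigma_N)$ and
$$|\mu_t(f)-\langle f_t,f\rangle_0|\le o(\sigma_N)\|f\|_0.$$
Stability gives, uniformly in $f$,
$$|\langle f_t,f\rangle_{j,\lambda_0}-\langle f_t,f\rangle_0|\le o_P(\sigma_N)\|f\|_0.$$
Hence $\max_j\|\hat\alpha_j-f_t\|_{j,\lambda_0}=o_P(\sigma_N)$.

By computing conditional variances in (19), we may replace $\hat\alpha_j$ by $f_t$, and then $f_t$ by $\alpha_t$. Each replacement changes the average over folds by $o_P(\sigma_N)$. Thus
$$\psi_N^{(1)}-\Psi(Q)=G\sum_t\sum_{j\le J}\sum_{i\in I_{t,j}}\alpha_t(C_{t,i})\,\xi_{t,i}+o_P(\sigma_N).\tag{22}$$
The same holds for every block. Averaging over the blocks gives $\psi_N-\Psi(Q)=IC+o_P(\sigma_N)$.

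**Weak convergence.** Order the pairs $(t,i)$ lexicographically. The $G$ sums (22), divided by $\sigma_N$, form a vector martingale. Its increments are uniformly $o(1)$, because $|\alpha_t|\le BD/N\preceq r_N$. Different coordinates have zero conditional covariance, since each pair $(t,i)$ belongs to one block.

The block labels are uniform and independent of the data. Stability and Chebyshev's inequality therefore show that each coordinate has total conditional variance tending to $G$ in probability. A martingale array with uniformly vanishing increments and conditional covariance converging to a constant is asymptotically normal [19, Corollary 3.1]. The limit here consists of $G$ independent $N(0,G)$ variables. Both distributional statements follow by the continuous mapping theorem. □

## Notation index

- $K,\tau,T,D$: degree bound, rounds of transmission, $\tau+1$, and $K^\tau$.
- $\mathcal H,\beta,R,\eta$: function space, smoothness index, radius, and margin from 0 and 1.
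- $\bar h_t,\bar h^*_t,\nu_t$: observed, post-intervention and cone-weighted measures of the summaries.
- $X_t,\Gamma_t,\mathbf c_t$: a layer of a random cone, its history, and its summary measures.
- $G,J,\lambda_0,\lambda^*$: number of blocks, folds per block, minimal penalty, and $D^{1/(2\beta)}$.
- $E_0,E^*$: expectation over data and folds, and over a fresh cone.
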